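# Optimal Worst-Case Sample Sizes for Bayesian Plug-In Estimators of Discrete Distributions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider n samples from an unknown distribution P on K symbols. A common Bayesian procedure estimates P by its posterior mean, and H(P) by the entropy of that mean. Schober gave superlinear sample sizes that make both estimates consistent in the worst case under symmetric Dirichlet priors, and asked whether linear scaling is possible. For these priors it is now known to be impossible. We show that other priors reach the information-theoretic limit. We construct a prior whose posterior mean has L₁ error O(√(K/n)) and whose plug-in entropy has error O(K/(n log K) + (log log K)²/log K), for every P. Thus n ≫ K/log K samples suffice for the entropy, which no estimator can improve. The prior is not invariant under permutations of the alphabet. As a negative result we show that this is unavoidable: every permutation-invariant prior needs n ≫ K/log log K samples.**

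## I. Introduction

Let $P$ be a distribution on $\mathcal X=\{1,\dots,K\}$ with pmf $p$ and entropy $H(P)=-\sum_x p(x)\log p(x)$, in nats. An i.i.d. sample of size $n$ has count vector $N=(N_x)$ and empirical distribution $\hat P_{\rm ML}=N/n$.

By a *prior* we mean a probability measure $\pi$ on the simplex under which every sample of size $n$ has positive probability. It may depend on $n$ and $K$, as the classical minimax prior does. It is *symmetric* if it is invariant under permutations of $\mathcal X$. With $p^N=\prod_x p(x)^{N_x}$ and $m(N)=\int p^N d\pi$, the posterior mean $\hat P_\pi$ and the plug-in entropy estimate are

$$\hat p_\pi(x)=\frac{m(N+e_x)}{m(N)},\qquad \hat H_\pi=H(\hat P_\pi),\tag{1}$$

where $e_x$ is a unit vector. The Dirichlet prior $Dir(a,\dots,a)$ gives $\hat p_\pi(x)=(N_x+a)/(n+Ka)$.

Schober [1] proved that both estimates in (1) are consistent in the worst case if $n\ge K^{3/2+\delta}$ for constant $a$, and if $n\ge K^{1+\delta}$ for $a=1/K$ or $a=\sqrt n/K$, with $\delta>0$ arbitrary. Jiao, Venkat, Han and Weissman [2] later showed that, for the best choice of $a$, the mean squared error of $\hat H_\pi$ vanishes exactly when $n\gg K$. Here $n\gg g$ means $n/g\to\infty$.

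For estimating $P$ in $L_1$, every method needs $n\gg K$ [3]. For the entropy, the threshold over all methods is $K/\log K$ [4]–[6]. It is attained by linear programming, by polynomial approximation and by profile maximum likelihood [7], none of which has the form (1). We determine the threshold for estimators of the form (1), see Table I.

| Estimator of $H(P)$ | Sample size for consistency |
|---|---|
| (1), Laplace or Jeffreys prior | $K^{3/2+\delta}$ suffices [1] |
| (1), Perks or minimax prior | $K^{1+\delta}$ suffices [1] |
| (1), best symmetric Dirichlet prior | $n\gg K$ is necessary and sufficient [2] |
| (1), any symmetric prior | $n\gg K/\log\log K$ is necessary (Theorem 2) |
| (1), the prior $\pi^*$ | $n\gg K/\log K$ suffices (Theorem 1) |
| any estimator | $n\gg K/\log K$ is necessary [4], [5] |

TABLE I. Worst-case sample sizes for entropy estimation.

The estimate $\hat H_\pi$ differs from the posterior mean of $H(P)$, used for example in [8]. The latter is a Bayes rule for squared loss, so the minimax theorem relates it to the minimax risk. No such principle applies to (1), and Theorem 2 shows that the distinction matters.

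Our proofs borrow several tools. These are the counting argument of [7], the comparison of Good–Turing estimates with class averages [9], [10], Poisson smoothing [11], moment matching [5] and Birgé's blocks [12]. The main new ingredients are a prior that reserves one rarely seen symbol for correcting the entropy, and a stability property of the posterior mean under arbitrary symmetric priors.

Section II states the results, and Section III contains the remaining proofs.

## II. Main Results

Write $L=\log K$ and $\ell=\log\log K$, and let $\|\cdot\|$ be the $L_1$ norm. Throughout, $K$ exceeds an absolute constant, and all implied constants are absolute. We often use [13]

$$|H(P)-H(Q)|\le u\log(K/u)\quad\text{if }\|P-Q\|\le u\le 1/2.\tag{2}$$

For $n\ge K/L$, Section III-A defines a prior $\pi^*=\pi^*_{n,K}$ with the following property.

**Proposition 1.** *If $K/L\le n\le KL$, then for every $P$, with probability $1-O(n^{-0.07})$,*

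$$\|\hat P_{\pi^*}-P\|\le 2\|\hat P_{\rm ML}-P\|+O(\ell/L),\qquad |\hat H_{\pi^*}-H(P)|=O\Big(\frac K{nL}+\frac{\ell^2}L\Big).$$

*If $n>KL$, then $\|\hat P_{\pi^*}-\hat P_{\rm ML}\|\le1/n$ for every sample.*

**Theorem 1.** *There is a constant $C$ such that for all $n\ge K/\log K$ and all $P$,*

$$\mathbb E\|\hat P_{\pi^*}-P\|\le3\sqrt{K/n},\tag{3}$$

$$\mathbb E|\hat H_{\pi^*}-H(P)|\le C\Big(\frac K{n\log K}+\frac{(\log\log K)^2}{\log K}\Big).\tag{4}$$

*In particular, as $K\to\infty$ and uniformly in $P$, the estimate $\hat P_{\pi^*}$ is consistent if $n\gg K$, and $\hat H_{\pi^*}$ is consistent if $n\gg K/\log K$.*

*Proof:* By Cauchy–Schwarz, $\mathbb E\|\hat P_{\rm ML}-P\|\le\sqrt{K/n}$. For $n\le KL$ we have $\ell/L=o(\sqrt{K/n})$, and the exceptional event in Proposition 1 contributes $O(Ln^{-0.07})$. For $n>KL$, the empirical entropy has bias at most $K/n$ and standard deviation $O(\log n/\sqrt n)$ [2, Theorem 3]. Both are $O(1/L)$, and (2) completes the proof. ∎

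Both thresholds are optimal among all estimators. Moreover, (3) has the minimax order for $n\ge K$ [3]. So does (4) for $n\le K/\ell^2$, since accuracy $\epsilon$ with probability $0.9$ requires order $K/(\epsilon L)$ samples [5, Eq. (4)].

The prior $\pi^*$ uses the order of the alphabet. The next theorem shows that some asymmetry is necessary. It covers, for example, all mixtures of symmetric Dirichlet priors.

**Theorem 2.** *There is a constant $c>0$ with the following property. If $K/\log K\le n\le K/10^4$, then for every symmetric prior $\pi$ there is a $P$ with*

$$\Pr\Big[|\hat H_\pi-H(P)|\ge c\min\Big(1,\frac K{n\log\log K}\Big)\Big]\ge\frac12 .$$

Since no estimator is consistent for $n\le K/\log K$, we obtain:

**Corollary 1.** *Worst-case consistency of $\hat H_\pi$ along a sequence of symmetric priors requires $n\gg K/\log\log K$.*

We do not know whether a symmetric prior attains this threshold, or whether the second term in (4) can be reduced. The constants are not optimized, and no computational efficiency is claimed.

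## III. Proofs

Section III-A constructs $\pi^*$, and III-B collects three lemmas. Proposition 1 is proved in III-C and Theorem 2 in III-D. *Poisson counts* for a distribution $Q$ are independent variables $Y_x\sim{\rm Poi}(\lambda_x)$, where $\lambda_x=nq(x)$ is the *intensity* of $x$.

### A. Construction of the Prior

Put $J=n^{1/20}$, $\delta=n^{-1/50}$ and $r=\lceil100n/\log n\rceil$. If $n>KL$, then $r>K$ and Steps 1 and 2 are not needed. Otherwise $\log n\sim L$.

*1) A grid prior:* For $z\in\mathcal X$, merge the symbols $1,\dots,z$ into one symbol $*$. Denote the resulting alphabet, distribution and counts by $\mathcal X_z$, $P^z$ and $N^z$. A *relabelling* is a permutation of $z+1,\dots,K$. Let

$$W=\{K^{-2}(1+n^{-1/2})^i:\ i=0,1,\dots\}\cap(0,2].$$

Consider the distributions on $\mathcal X_z$ that are proportional to a vector with entries in $W$. All their masses are at least $K^{-4}$. The prior $\rho_z$ chooses one of their orbits under relabelling uniformly, and then a uniform member of that orbit.

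*2) The excess entropy:* Let $Q$ be any distribution on $\mathcal X_z$ and $Y$ a count vector. Call $x\ne*$ *light* if $nq(x)\le J$. Let $Q^\flat$ be obtained from $Q$ by averaging the masses of light symbols with equal counts. Define $\Gamma(Q)=\mathbb E H(Q^\flat)-H(Q)$, where the expectation is over Poisson counts for $Q$.

**Lemma 1.** $0\le\Gamma(Q)\le(3\ell/L)(1+H(Q))$.

*Proof:* Averaging increases entropy, so $\Gamma\ge0$. Let $v(x)=(Y_x+L^{-2})/n$. As $v$ is constant on the sets being averaged,

$$H(Q^\flat)-H(Q)=\sum_{\rm light}q\log\frac q{q^\flat}\le\sum_{\rm light}\Big(q\log\frac qv-q+v\Big).$$

We have $v(x)\ge(Y_x+1)/(nL^2)$ and $\mathbb E[\lambda_x/(Y_x+1)]\le1$. Jensen's inequality gives $\Gamma(Q)\le2\ell\,Q({\rm light})+1/L$. Finally, $H(Q)\ge Q({\rm light})\log(n/J)\ge\frac23L\,Q({\rm light})$. ∎

*3) The components:* For each nonempty $T\subseteq\mathcal X$ with $|T|\le r$, we define a law $\pi_T$ on distributions with support $S_T$. Let $a>0$.

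If $|T|<r$, let $S_T=T$ and $\pi_T=Dir(a,\dots,a)$ on $T$.

If $|T|=r$, let $z=\max T$, $T'=T\setminus\{z\}$ and $S_T=T\cup\{z+1,\dots,K\}$. Draw independently $Q\sim\rho_z$ and $D\sim Dir(a,\dots,a)$ on $T'$. Let $R$ be obtained from $Q$ by distributing the mass $q(*)$ over $T'$ according to $D$. Put

$$t=\frac1K+\frac{\Gamma(Q)}{1+H(R)}.$$

Since $H(R)\ge H(Q)$, Lemma 1 gives

$$1/K\le t\le4\ell/L,\qquad tH(R)=\Gamma(Q)+O(\ell/L).\tag{5}$$

Reweight the law of $(Q,D)$ by $(1-t)^{-n}$ and normalize it. Then $\pi_T$ is the resulting law of $(1-t)R+te_z$. The mass $t$ at $z$ will cancel the excess entropy.

*4) The mixture:* The sets $S_T$ are distinct. Order them by increasing lexicographic order of their indicator vectors. The prior $\pi^*$ gives the $i$th component a weight proportional to $\eta^i$, where $\eta>0$.

Let $A$ be the set of observed symbols. Let $T(A)$ consist of its $r$ smallest elements, or of all of $A$ if $|A|<r$. Then $S_{T(A)}$ is the first set in the order that contains $A$. This is clear if $|A|<r$. Otherwise put $z=\max T(A)$. Any $S_T\supseteq A$ either has an additional element below $z$ and comes later, or has $T=T(A)$.

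Hence, as $\eta\to0$, the posterior mean tends to that under $\pi_{T(A)}$. As $a\to0$, the latter tends to a limit $\bar P$. If $|A|<r$, then $\bar P=\hat P_{\rm ML}$.

For $|A|\ge r$, take $T=T(A)$. Let $\nu$ be the product of the $\rho_z$-posterior of $Q$ given $N^z$ and the law $Dir((N_x)_{x\in T'})$ of $D$. Multiplying the likelihood by $(1-t)^{-n}$ shows that

$$\bar P=\mathbb E_{\nu'}[(1-t)R+te_z],\qquad\frac{d\nu'}{d\nu}\propto\Big(\frac t{(1-t)q(*)}\Big)^{N_z}.\tag{6}$$

The passage to $a=0$ is valid because $t$ is continuous in $D$ and $N_x\ge1$ on $T'$.

There are finitely many samples. We fix first $a$ and then $\eta$ so small that $\|\hat P_{\pi^*}-\bar P\|\le1/n$ for all of them. This defines $\pi^*$ and proves Proposition 1 for $n>KL$. In III-B and III-C we assume $K/L\le n\le KL$.

### B. Three Lemmas

Suppose $F$ changes by at most $b$ when one count changes by one. Its means under multinomial and Poisson counts differ by at most $b\sqrt n$, as one sees by coupling the sample sizes. McDiarmid's inequality [14] therefore gives, for multinomial counts $Y$,

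$$\Pr\big[|F(Y)-\mathbb E_{\rm Poi}F|>2bn^{0.9}\big]\le2e^{-n^{0.8}/2}.\tag{7}$$

For counts $Y$ on $\mathcal X_z$, let $\Phi_j$ be the number of $x\neq *$ with $Y_x=j$. Following [9], [10], put

$$G(x)=\frac1n\min\Big(J,\frac{(j+1)\Phi_{j+1}}{\Phi_j}\Big)\quad\text{if }x\ne*\text{ and }Y_x=j<J/2,$$

and $G(x)=Y_x/n$ otherwise. Let $\beta=21K/(nL)$.

**Lemma 2.** *There is a permutation-invariant statistic $\tilde H$ such that, for every $Q$ on $\mathcal X_z$, the counts $Y$ of $n$ samples from $Q$ satisfy*

$$\|Q^\flat-G\|\le\delta,\qquad|H(Q^\flat)-H(Q)-\Gamma(Q)|\le\delta,\qquad|\tilde H(Y)-H(Q)|\le\beta\tag{8}$$

*with probability at least $1-6e^{-n^{0.8}/2}$.*

We call $(Q,Y)$ *good* if (8) holds.

*Proof:* Changing one count by one moves one symbol between two count classes. This changes $Q^\flat$ by at most $3J/n$ in norm. It changes $G$ by $O(J/n)$, since only three of the class totals $\min(J\Phi_j,(j+1)\Phi_{j+1})/n$ are affected, each by at most $J/n$. The second inequality in (8) now follows from (2) and (7).

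For the first, it suffices to show $\mathbb E_{\rm Poi}\|Q^\flat-G\|=o(\delta)$. Some non-light $x\ne*$ has $Y_x<J/2+1$ only with probability $Ke^{-\Omega(J)}$, and this event contributes negligibly by Cauchy–Schwarz. Outside it, a class $j<J/2$ contributes at most

$$\frac1n\Big|\sum_{\rm light}\big(\lambda_xI(Y_x=j)-(j+1)I(Y_x=j+1)\big)\Big|,$$

where $I$ is the indicator. The summands are independent, centred and bounded by $J$. These classes thus contribute at most $J^2\sqrt K/n$ in expectation. The other symbols $x\ne*$ contribute at most

$$\frac1n\sum_x\mathbb E\big[|Y_x-\lambda_x|\,I(Y_x\ge J/2)\big]\le\frac1n\sum_x\sqrt{\lambda_x}\sqrt{2\lambda_x/J}\le\sqrt{2/J},$$

and $*$ contributes at most $n^{-1/2}$. All three terms are $o(\delta)$.

For the third inequality we combine the identity

$$\lambda\log\lambda=\int_0^\infty\big(e^{-s\lambda}-1+\lambda(1-e^{-s})\big)\frac{ds}{s^2}$$

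with the smoothing of [11]. Put $\theta=\log J$. Let $k_s(j)=(1-s)^j$ for $s\le1$. For $s>1$, let $k_s(j)=(1-s)^j\Pr[M\ge j]$ with $M\sim{\rm Poi}(\theta/s)$, so that $|k_s(j)|\le\theta^j/j!\le J$.

For $Z\sim{\rm Poi}(\lambda)$ and $s\le1$, we have $\mathbb Ek_s(Z)=e^{-s\lambda}$. For $s>1$, Taylor's formula with $y=(s-1)\lambda$ gives

$$\mathbb Ek_s(Z)-e^{-s\lambda}=e^{-\lambda}\int_0^y\mathbb E\Big[\frac{(-w)^M}{M!}\Big]e^{-(y-w)}dw.$$

The inner expectation is $e^{-\theta/s}J_0(2\sqrt{w\theta/s})$, and the Bessel function satisfies $|J_0|\le1$. So the bias is at most $e^{-\theta/s}$ in modulus. Define

$$g(j)=\int_{n^{-2}}^\infty\big(k_s(j)-1+j(1-e^{-s})\big)\frac{ds}{s^2},\qquad\tilde H(Y)=\log n-\frac1n\sum_xg(Y_x).$$

We have $\int_1^\infty e^{-\theta/s}s^{-2}ds\le1/\theta$, and the omitted range $s<n^{-2}$ costs at most $(\lambda_x^2+\lambda_x)/(2n^2)$ per symbol. Hence the Poisson bias of $\tilde H$ is at most $K/(n\theta)+1/n$. Also $|g(j+1)-g(j)|=O(J)$, so (7) finishes the proof. ∎

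Let $O_y$ be the number of observed symbols among $1,\dots,y$, and put $u_y=\sum_{x\le y}\min(np(x),1)$. For $n$ or $n-1$ samples, $u_y/2\le\mathbb EO_y\le u_y$. By McDiarmid's inequality, $O_y$ deviates from its mean by $r/3$ or more with probability at most $2e^{-2r^2/(9n)}$.

The next lemma shows that no $P$ can make the reserved symbol frequent.

**Lemma 3.** *Let $z$ be the $r$th smallest observed symbol. For every $P$,*

$$\Pr[|A|\ge r,\ N_z>n^{0.6}]=O(n^{-0.07}).$$

*Proof:* Writing $\Pr'$ for a sample of size $n-1$, we have

$$\mathbb E[N_zI(|A|\ge r)]=\sum_x\mathbb E[N_xI(O_{x-1}=r-1)]=\sum_xnp(x)\,{\Pr}'[O_{x-1}=r-1].$$

By Markov's inequality it suffices to prove $\Pr'[O_y=r-1]=O(n^{-0.475})$ for all $y$. By the concentration of $O_y$, we may assume $r/2\le u_y\le3r$.

Split the sample into nearly equal parts of sizes $m_1$ and $m_2$. Let $U$ be the set of symbols $x\le y$ absent from the first part, and put

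$$\sigma^2=\sum_{x\in U}e^{-m_2p(x)}\big(1-e^{-m_2p(x)}\big).$$

The events $\{x\in U\}$ are pairwise negatively correlated. Thus $P(U)$ has mean at most $3u_y/n=o(1)$ and variance $O(1/n)$, and ${\rm Var}(\sigma^2)\le\mathbb E\sigma^2$.

At most $r/4$ symbols have $np(x)>4n/r$, so the others contribute at least $r/4$ to $u_y$. Since $4n/r\le0.04\log n$, we get $\mathbb E\sigma^2=\Omega(rn^{-0.04})$. By Chebyshev's inequality, $P(U)\le1/2$ and $\sigma^2\ge n^{0.95}$ with probability $1-O(n^{-0.95})$.

Condition on such a first part. Compare the counts on $U$ in the second part with independent ${\rm Poi}(m_2p(x))$ variables. At a vector of total $k$, the ratio of their probabilities is

$$\frac{\Pr[{\rm Poi}(m_2(1-P(U)))=m_2-k]}{\Pr[{\rm Poi}(m_2)=m_2]}=O(1)$$

by Stirling's formula. In the Poisson model, the number of observed symbols in $U$ is a sum of independent Bernoulli variables with variance $\sigma^2$. Its point probabilities are therefore $O(1/\sigma)$. ∎

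**Lemma 4.** *Let $H_y(P)=-\sum_{x\le y}p(x)\log p(x)$. With probability $1-O(1/n)$, every $y$ with $O_y\le r$ satisfies $|H_y(\hat P_{\rm ML})-H_y(P)|=O(\ell/L)$.*

*Proof:* By the concentration of $O_y$, only those $y$ with $u_y\le3r$ matter. Jensen's inequality gives $\mathbb E[\hat p\log(\hat p/p)]\le p\log(\mathbb E\hat p^2/p^2)$ for each empirical frequency $\hat p$. With $\lambda_x=np(x)$, it follows that

$$0\le H_y(P)-\mathbb EH_y(\hat P_{\rm ML})\le\frac1n\sum_{x\le y}\lambda_x\log\Big(1+\frac1{\lambda_x}\Big).$$

Each summand is at most $3\ell(\min(\lambda_x,1)+L^{-2})$, so the bias is $O(\ell/L)$. One observation changes $H_y(\hat P_{\rm ML})$ by $O(L/n)$. McDiarmid's inequality and a union bound complete the proof. ∎

### C. Proof of Proposition 1

*1) Typical samples:* We first transfer Lemma 2 to the posterior by a counting argument as in [7]. Let $B_z(Y)$ be the $\rho_z$-posterior probability that $(Q,Y)$ is not good. It is invariant under relabelling, and its mean under the $\rho_z$-marginal is at most $6e^{-n^{0.8}/2}$.

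Round the masses of $P^z$ up to $W$ and normalize. This gives a grid distribution $Q$ with $p^z\le(1+2n^{-1/2})q$. There are at most $|W|(K+1)^{|W|}=e^{O(\sqrt nL^2)}$ orbits. Hence

$$\mathbb E_PB_z(N^z)\le e^{2\sqrt n}\,e^{O(\sqrt nL^2)}\cdot6e^{-n^{0.8}/2}.$$

With probability $1-O(1/n)$, therefore, $B_z(N^z)\le e^{-n^{0.7}}$ and $(P^z,N^z)$ is good, for all $z$ simultaneously.

Fix such a sample, outside the exceptional events of Lemmas 3 and 4. If $|A|<r$, then $\bar P=\hat P_{\rm ML}$, and Lemma 4 with $y=K$ proves the claim. So let $|A|\ge r$ and $z=\max T(A)$. Put

$$Y=N^z,\quad V=(P^z)^\flat,\quad w=p^z(*),\quad n_1=\sum_{x\in T'}N_x\ge r-1,\quad\bar D=(N_x/n_1)_{x\in T'}.$$

Let $R^\circ$ be obtained from $V$ by distributing the mass $w$ over $T'$ according to $\bar D$.

The chain rule gives $H(P)=H(P^z)+H_z(P)+w\log w$. By goodness, $|w-Y_*/n|\le\delta$. Also, $\bar D$ is within $2N_z/r\le\delta$ of the empirical distribution conditioned on $\{1,\dots,z\}$. Lemma 4 and (2) now yield

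$$H(P)=H(P^z)+wH(\bar D)+O(\ell/L).\tag{9}$$

*2) Concentration of the posterior:* Under $\nu$, the vector $D$ consists of the squared lengths of blocks of $2N_x$ coordinates of a uniform point on the unit sphere in $\mathbb R^{2n_1}$. A $\Lambda$-Lipschitz function on this sphere deviates from its mean by $u$ with probability at most $2e^{-\Omega(n_1u^2/\Lambda^2)}$ [15, Theorem 5.1.4].

For $U\subseteq T'$, the function $D(U)$ is $2$-Lipschitz. The squared gradient of $H(D)$ is $4\sum_xD_x(1+\log D_x)^2=O(L^2)$. Bounding relative entropy by the $\chi^2$ divergence gives

$$0\le H(\bar D)-\mathbb E_\nu H(D)\le\sum_x\frac{{\rm Var}(D_x)}{\bar D_x}=\frac{r-2}{n_1+1}\le1.$$

By (5) and (6), $d\nu'/d\nu\le K^{5N_z}\le K^{5n^{0.6}}$. Thus each of the following events has $\nu'$-probability at least $1-1/n$:

- $(Q,Y)$ is good;
- $|H(D)-H(\bar D)|\le2$;
- $|D(U)-\bar D(U)|\le\delta$, for any one fixed $U\subseteq T'$.

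*3) The posterior mean:* Both $\nu'$ and $t$ are invariant under relabellings that preserve $Y$. In computing $\mathbb E_{\nu'}[(1-t)Q]$, we may therefore average $Q$ over the count classes of the symbols $x>z$. This averaging is an $L_1$ contraction, fixes $G$, and maps $Q$ and $Q^\flat$ to the same vector. For good $(Q,Y)$, that vector is within $\delta$ of $G$, and so within $2\delta$ of $V$.

For each $U\subseteq T'$, Step 2 gives $\mathbb E_{\nu'}|R(U)-R^\circ(U)|=O(\delta)$. The norm of a signed measure is at most twice its largest absolute value on a set. With $\bar t=\mathbb E_{\nu'}t$, we conclude that

$$\|\bar P-(1-\bar t)R^\circ-\bar te_z\|=O(\delta).\tag{10}$$

Since averaging within count classes fixes $Y/n$,

$$\|R^\circ-\hat P_{\rm ML}\|\le\|V-Y/n\|+2N_z/n\le\|P-\hat P_{\rm ML}\|+\delta.$$

Together with (5) and (10), this proves the $L_1$ bound.

*4) The entropy:* Consider the first two events of Step 2. As both $(Q,Y)$ and $(P^z,Y)$ are good, $\|Q^\flat-V\|\le2\delta$ and $|H(Q)-H(P^z)|\le2\beta$. Therefore

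$$\Gamma(Q)=H(V)-H(P^z)+O(\beta+\delta L).$$

By the chain rule and Lemma 1,

$$H(R^\circ)-H(R)=H(V)-H(Q)+wH(\bar D)-q(*)H(D)=\Gamma(Q)+O(1)=O(\ell).$$

Insert both relations into (5) and average over $\nu'$. This gives

$$\bar tH(R^\circ)=H(V)-H(P^z)+O(\beta+\ell^2/L).$$

Now $R^\circ(z)=0$, and the binary entropy of $\bar t$ is $O(\ell^2/L)$. By (10),

$$H(\bar P)=(1-\bar t)H(R^\circ)+O(\ell^2/L)=H(P^z)+wH(\bar D)+O(\beta+\ell^2/L).$$

Comparison with (9) proves Proposition 1. ∎

### D. The Lower Bound for Symmetric Priors

We construct pairs $P_{0,s},P_{1,s}$ with different entropies and similar sorted counts. We then choose the perturbation $s$ so that the two posterior means nearly agree. As in statistical mechanics, the posterior concentrates at a point where $\log m$ has no kink.

Auxiliary letters are reassigned in this subsection. Let

$$\varepsilon=L^{-4},\quad J=\lceil50\ell\rceil,\quad d=\lceil1400\ell\rceil,\quad\rho=nL^{-900},\quad h=\lfloor\rho L^{-10}\rfloor,\quad b=\lfloor hL^{-6}\rfloor.$$

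Let $\omega=c_0\min(1,K/(n\ell))$, where $c_0\le1/4$ is a small positive constant.

*1) Tail series:* The *tail series* of the counts on a group of symbols is $\sum_{k\ge0}\#\{x:N_x>k\}\,u^k$. The norm of a series is the sum of the moduli of its coefficients, and it is submultiplicative. Raising one count from $j$ to $j+1$ adds $u^j$.

For two sorted count vectors on a group, the positive part of their difference has the same total as the positive part of the difference of their tail series. Indeed, both count the cells in a difference of Young diagrams. In particular, the two differences have equal norms.

A Poisson count of intensity $\lambda$ has mean tail series $g_\lambda=(e^{\lambda(u-1)}-1)/(u-1)$. Its coefficients are nonnegative, increase with $\lambda$ and sum to $\lambda$.

**Lemma 5.** *(a) There are random variables $X_0,X_1\in[1/(4d^2),1]$, each with at most $2d$ values, such that $\mathbb E\log X_1-\mathbb E\log X_0\ge1/48$ and*

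$$\Big\|\mathbb E\frac{g_{\ell X_0}}{\ell X_0}-\mathbb E\frac{g_{\ell X_1}}{\ell X_1}\Big\|\le L^{-950}.$$

*(b) For $0\le j\le J$ there are reals $\sigma_{jk}$, $0\le k\le10J$, with*

$$\sum_k|\sigma_{jk}|\le L^{810},\qquad\Big\|\sum_k\sigma_{jk}\,g_{k/8}-u^j\Big\|\le L^{-200}.$$

*Proof:* Part (a) is an explicit version of the moment matching in [5]. Let $F(\zeta)=\sum_{|k|<d}(1-|k|/d)\zeta^k\ge0$ be the Fejér kernel on the unit circle. For $\tau\in\{0,1\}$, choose a root $\zeta$ of $\zeta^{2d}=(-1)^\tau$ with probability $F(\zeta)/(2d)$. Let $X_\tau$ be the value of $X(\zeta)=|1-(1-1/d)\zeta|^2/4$.

For $k\le d$, the trigonometric polynomial $FX^k$ has degree less than $2d$, so the $k$th moments agree. Since $g_\lambda/\lambda=\sum_k\lambda^k(u-1)^k/(k+1)!$, the norm in (a) is at most $\sum_{k>d}(2\ell)^k/k!\le2^{-d}e^{4\ell}$.

For $k\ne0$, the $k$th Fourier coefficient of $\log X$ is $-(1-1/d)^{|k|}/|k|$. So the coefficients of $F\log X$ at nonzero multiples of $2d$ are negative, and those at $\pm2d$ are at most $-(1-1/d)^{3d}/3\le-1/192$. The difference $\mathbb E\log X_1-\mathbb E\log X_0$ is $-2$ times the sum of the coefficients at odd multiples of $2d$. This proves (a).

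For (b), let $\psi_j(y)=8\log(1+y)\,(1+8\log(1+y))^j$. It is bounded by $9^{J+1}$ on $|y|\le1/2$, so its $i$th Taylor coefficient is at most $9^{J+1}2^i$ in modulus. Write its Taylor polynomial of degree $10J$ as $\sum_k\sigma_{jk}(1+y)^k$. Then $\sum_k\sigma_{jk}=0$ and $\sum_k|\sigma_{jk}|\le9^{J+1}4^{10J+1}\le L^{810}$.

Substitute $y=e^{(u-1)/8}-1$. Then $\psi_j(y)=(u-1)u^j$, $\|y/(u-1)\|=1/8$ and $\|y\|\le1/4$. After division by $u-1$, the Taylor remainder has norm at most $9^{J+1}2^{-10J}\le L^{-200}$. ∎

*2) The distributions:* As in [12], divide the first symbols into consecutive *heavy* blocks $B_1,\dots,B_\kappa$. Their cumulative sizes are

$$R_1=1,\qquad R_{k+1}=R_k+\max(1,\lfloor\varepsilon R_k\rfloor),$$

and we stop at the first $R_\kappa\ge nL^{-20}$. Then $R_{k+1}\ge(1+\varepsilon/2)R_k$ and $\kappa=O(L/\varepsilon)$. Put $\lambda_k=\varepsilon n/R_k\ge L^{16}/2$. Each $|B_k|\lambda_k$ is $\Omega(\varepsilon^2n)$, and their sum is $O(\varepsilon Ln)$. All other symbols form the *light* group.

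Let $\mathcal I=\{0,\dots,J\}\cup\{B_2,\dots,B_\kappa\}$, so that $|\mathcal I|=O(L^5)$. For $\tau\in\{0,1\}$ and $s\in\mathbb Z^{\mathcal I}$ with $\|s\|_\infty\le\rho$, define $P_{\tau,s}$ by the following intensities.

- For $k\ge2$, each symbol of $B_k$ has intensity $\lambda_k+s_{B_k}/|B_k|$.
- For each value $x$ of $X_\tau$, there are $\lfloor\omega n\Pr[X_\tau=x]/(\ell x)\rfloor$ light symbols of intensity $\ell x$. Their total number is at most $4d^2\omega n/\ell\le K/4$ for small $c_0$.
- For $0\le k\le10J$, there are $\lfloor nL^{-25}+\sum_{j\le J}s_j\sigma_{jk}\rfloor\sim nL^{-25}$ light *control* symbols of intensity $k/8$.
- Another $\lfloor K/2\rfloor$ light symbols have a common intensity independent of $(\tau,s)$. The remaining light symbols have intensity zero.
- Symbol 1 brings the total intensity to $n$.

The common intensity is chosen so that symbol 1 has intensity $\lambda_1$ at $(\tau,s)=(0,0)$. For every $(\tau,s)$, the intensities in $B_k$ are then $\lambda_k(1+o(\varepsilon))$. Lemma 5(a) gives

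$$H(P_{0,s})-H(P_{1,s})\ge\omega/48-o(\omega).\tag{11}$$

With $y=K/n\ge10^4$ we have $\omega\log\ell\le\frac14\log y$. The symbols in the second and fourth items therefore give

$$H(P_{\tau,s})\ge\log n+(1-\omega)\log(y/3)-\omega\log\ell-o(1)\ge\log n+3.\tag{12}$$

Call a sample *typical* if the following hold:

- the counts in $B_k$ lie in $\lambda_k(1\pm\varepsilon/10)$ for all $k$;
- the light counts are at most $L^2$;
- the tail series of each block, and of the light group, is within $n^{2/3}$ of its Poisson mean.

A sample is typical with probability $1-o(1)$. Chernoff bounds give the first two properties. For the third, the Poisson standard deviations of the coefficients sum to $O(\sqrt{|B_k|\lambda_k})$ in a block and to $O(\ell\sqrt K)$ in the light group. Passing to $n$ samples adds at most $\sqrt n$ in expectation, and Markov's inequality with a union bound applies.

Let $C_j=\{x:N_x=j\}$ and $\Phi_j=|C_j|$. A typical sample satisfies

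$$\Phi_j\ge nL^{-26}\quad(j\le J+1),\qquad\#\{x\text{ light}:N_x>J\}\le nL^{-24}.\tag{13}$$

The first bound comes from the control symbols of intensity $j$. The second holds because there are $O(\ell nL^{-25})$ control symbols and $K\Pr[{\rm Poi}(\ell)>J]\le Ke^\ell2^{-J}\le nL^{-30}$.

Suppose Theorem 2 fails for a symmetric $\pi$ with $c=c_0/100$. For each $(\tau,s)$ we can then choose a typical count vector $N^{\tau,s}$ at which

$$|\hat H_\pi-H(P_{\tau,s})|<\omega/100.\tag{14}$$

By symmetry we may take it sorted in decreasing order.

We define *moves* of size $k$ and sign $\pm$ in a direction $i\in\mathcal I$. For $i=j$, a move raises $k$ counts from $j$ to $j+1$ (sign $+$), or lowers $k$ counts from $j+1$ to $j$ (sign $-$). For a block, it adds or removes $k$ occurrences within that block. In all cases $N_1$ is adjusted to keep the total equal to $n$.

The errors from Lemma 5, rounding and typicality total $o(b)$ over the whole range of $s$. Step 1 therefore gives two facts.

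- **(F1)** $\|N^{\tau,s}-N^{\tau',s'}\|\le2\|s-s'\|+O(b)$.
- **(F2)** Let $k\le h$ and $\|s\|_\infty\le\rho/2$. For each direction $i$ and each sign, some move of size $k$ takes $N^{\tau,s}$, after sorting, to within $O(b)$ of $N^{0,s\pm ke_i}$.

For a block, (F2) uses the monotonicity of $g_\lambda$: the difference of the sorted counts has one sign, up to an error $o(b)$.

*3) Stability of the marginal likelihood:* Fix $N=N^{\tau,s}$. From now on $p$ is a draw from the posterior at $N$. Let $M_j=p(C_j)$, and let $U_j$ be the sum of the $\rho'=\lceil\rho L^7\rceil$ largest masses in $C_j$. For $x\in C_j$, symmetry gives $\mathbb Ep(x)\le1/\Phi_j$ and

$$\mathbb Ep(x)^2=\frac{m(N+e_x)}{m(N)}\cdot\frac{m(N+2e_x)}{m(N+e_x)}\le\frac1{\Phi_j(\Phi_{j+1}+1)}.$$

The bound is trivial if $m(N+e_x)=0$. By Cauchy–Schwarz and (13),

$$\mathbb EU_j\le\sqrt{\rho'/\Phi_{j+1}}\le\varepsilon\qquad(j\le J).\tag{15}$$

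If $N_x>N_y$ and $\theta>1$, exchanging $x$ and $y$ shows that $\Pr[p(y)>\theta p(x)]\le\theta^{-(N_x-N_y)}$. Counts in different blocks, or in a block and the light group, differ by at least $L^{11}$. So with posterior probability at least $1-2/K$,

$$\begin{aligned}p(y)&\le K^3p(x)&&\text{whenever }N_x>N_y,\\ p(y)&\le(1+\varepsilon)p(x)&&\text{whenever }x\text{ is heavy and }y\text{ is light or in a later block.}\end{aligned}\tag{16}$$

Put $f(s)=\log m(N^{0,s})$.

**Lemma 6.** *Let $Z$ be a count vector of total $n$.*

*(a) If $\|Z-N^{\tau,s}\|\le\rho'$, then $\log m(Z)\ge\log m(N^{\tau,s})-7L\|Z-N^{\tau,s}\|$.*

*(b) If $\|s\|_\infty\le\rho/2$ and $\|Z-N^{0,s}\|=O(b)$, then $\log m(Z)\le f(s)+O(bL)$.*

*Proof:* (a) By (12) and (14),

$$\log n+2\le\hat H_\pi\le\log2+\log n+L\,\mathbb EM_0 .$$

Hence $\mathbb EM_0\ge1/L$. By (15), $M_0-U_0>1/K$ with probability at least $1/(2L)$.

Combine this with (16). With probability at least $1/(3L)$, at least $\rho'$ unseen symbols have mass $\ge K^{-2}$ and all seen symbols have mass $\ge K^{-5}$. Given this event, any $k\le\rho'$ prescribed unseen symbols all have mass $\ge K^{-2}$ with probability at least $K^{-k}$, by symmetry. Thus

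$$m(Z)/m(N)\ge\mathbb E\,p^{Z-N}\ge(3L)^{-1}K^{-6\|Z-N\|}.$$

This proves (a), the case $Z=N$ being trivial.

(b) Let $N=N^{0,s}$. Let the integer $b_1=O(b)$ bound both $\|Z-N\|$ and the error in (F2). Let $N''$ arise from $N$ by transferring $3b_1$ singletons to symbol 1. Then $N'=N^{0,s-3b_1e_0}$ is within $b_1$ of the sorted $N''$.

Write $S_k$ for the sum of the $k$ largest entries, and $\alpha$ for the number of nonzero entries of $N$. If $k\ge\alpha-2b_1$, then $S_k(N')=n$. Otherwise $S_k(N)\le n-2b_1$, and

$$S_k(N')\ge\min(S_k(N)+3b_1,n)-b_1\ge S_k(N)+b_1\ge S_k(Z).$$

So $N'$ majorizes $Z$. As $\pi$ is symmetric, Muirhead's inequality [16] gives $m(Z)\le m(N')$. Part (a), applied at $N'$, gives $\log m(N')\le f(s)+O(bL)$. ∎

*4) Choice of the perturbation:* Let $s^*$ maximize $f(s)-(L^5/\rho)\|s\|_2^2$. By (F1), all the vectors $N^{\tau,s}$ are within $\rho'$ of each other. Lemma 6(a) gives $f(s)-f(0)=O(L^4\|s\|_2+bL)$, so $\|s^*\|_2=O(\rho/L)$. Put $\gamma_i=\exp(2L^5s_i^*/\rho)$. Maximality yields

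$$f(s^*\pm he_i)\le f(s^*)\pm h\log\gamma_i+L^5h^2/\rho .$$

Now let $N=N^{\tau,s^*}$ for either $\tau$, and let $N'$ result from a move of size $h$ as in (F2). Lemma 6 gives $\log m(N)\ge f(s^*)-O(bL)$ and $\log m(N')\le f(s^*\pm he_i)+O(bL)$. Since $bL+L^5h^2/\rho=o(\varepsilon h)$,

$$\mathbb E\,p^{N'-N}\le m(N')/m(N)\le\gamma_i^{\pm h}e^{\varepsilon h}.\tag{17}$$

The numbers $\gamma_i$ do not depend on $\tau$. We show that they nearly determine the posterior mean.

*5) Heavy symbols:* Let $p_k^+$ and $p_k^-$ be the largest and smallest mass in $B_k$. Apply Markov's inequality to (17) with both signs. For $k\ge2$, except with probability $2e^{-\varepsilon h}$,

$$e^{-2\varepsilon}p_k^-\le\gamma_{B_k}p(1)\le e^{2\varepsilon}p_k^+.$$

On (16) we have $p_k^+\le(1+\varepsilon)p_{k-1}^-$ and $R_kp_k^-\le2$. Each block is a singleton or has size at most $\varepsilon R_{k-1}$. Summation by parts gives

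$$\sum_{k\ge2}|B_k|(p_k^+-p_k^-)\le\varepsilon\sum_{k\ge2}R_{k-1}\big((1+\varepsilon)p_{k-1}^--p_k^-\big)\le\varepsilon(1+2\varepsilon\kappa)=O(\varepsilon L).$$

On these events, therefore,

$$\sum_{k\ge2}\sum_{x\in B_k}|p(x)-\gamma_{B_k}p(1)|=O(\varepsilon L).\tag{18}$$

*6) Light symbols:* Fix $j\le J$. For a set $C$, let $E_h(C)$ be the average of $\prod_{x\in Y}p(x)$ over all $h$-subsets $Y$ of $C$. Choosing the $h$ factors one after another shows that $E_h(C_j)\ge((M_j-U_j)/\Phi_j)^h$.

All positive moves in direction $j$ have the same $m(N')$. Average (17) over them and apply Markov's inequality. Except with probability $e^{-\varepsilon h}$,

$$M_j-U_j\le e^{2\varepsilon}\gamma_j\Phi_jp(1).\tag{19}$$

Next let $N'$ be the negative move, which lowers the counts on a set $Y_j\subseteq C_{j+1}$. Then $N'$ is constant on $C=C_j\cup Y_j$. The event $\mathcal E=\{p(C)<e^{-2\varepsilon}\gamma_j\Phi_jp(1)\}$ is invariant under permutations of $C$. Symmetry and Maclaurin's inequality $E_h(C)\le(p(C)/|C|)^h$ [16] give

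$$m(N)\Pr[\mathcal E]=\int_{\mathcal E}p^{N'}p(1)^{-h}E_h(C)\,d\pi\le m(N')\,(e^{-2\varepsilon}\gamma_j)^h .$$

By (17), except with probability $e^{-\varepsilon h}$,

$$M_j+p(Y_j)\ge e^{-2\varepsilon}\gamma_j\Phi_jp(1).\tag{20}$$

Here $\mathbb Ep(Y_j)\le h/\Phi_{j+1}\le\varepsilon$. Finally, on (16) each light mass is at most $2/R_\kappa$. By (13), the light symbols with count above $J$ then have total mass $O(\varepsilon)$.

*7) Conclusion:* Let $v(p)$ list the masses of the heavy symbols, followed by $M_0,\dots,M_J$. Let $\xi$ have the corresponding entries $1$ for symbol 1, $\gamma_{B_k}$ on $B_k$ for $k\ge2$, and $\gamma_j\Phi_j$. In $\xi$ we take $\Phi_j$ from $N^{0,s^*}$. By (F1) and (13), the classes $C_j$, $j\le J$, for the two values of $\tau$ differ in a fraction $O(\varepsilon)$ of their symbols.

For either $\tau$, relations (16) and (18)–(20) hold together with posterior probability $1-O(1/K)$. They imply $\|v(p)\|=1-O(\varepsilon)$ and

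$$\|v(p)-p(1)\xi\|\le O(\varepsilon L)+\sum_{j\le J}\big(U_j+p(Y_j)\big).$$

Normalizing and using (15), we obtain $\mathbb E\big\|v(p)-\xi/\|\xi\|\big\|=O(\varepsilon L)$ for both values of $\tau$.

The posterior mean is constant on each count class. Hence the posterior means at $N^{0,s^*}$ and $N^{1,s^*}$ are within $O(\varepsilon L)$ of each other. By (2), their entropies differ by $O(L^{-2})$.

By (11) and (14), however, these entropies differ by at least $\omega/2000\ge c_0/(2000\ell)$. This contradiction proves Theorem 2. ∎
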